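# On Superexponential Hitting Times of Gradient Descent with Stochastic Rounding for Off-Grid Quadratic Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, in two ranges of the condition number, how long gradient descent with stochastic rounding can take to reach the best point of a fixed-point grid. The objective is a strongly convex quadratic in $d$ dimensions whose minimizer lies within the range of the grid. Updates are clipped to that range, and the grid and the normalized step size are fixed as $d$ grows. For bounded condition number, the worst-case hitting time was known to lie between $e^{\Omega(d)}$ and $e^{O(d\log d)}$. We show that the logarithm is necessary. The hitting time can be $d^{\Omega(d)}$, which exceeds the number of grid points, even when the condition number is at most $1+\varepsilon$ and each coordinate of the minimizer is within $\varepsilon$ grid spacings of zero, for any fixed $\varepsilon>0$. We then show that the worst expected hitting time over condition numbers at most $K$ is $\exp(\Theta(Kd\log d))$ for $1+\varepsilon\le K\le d^{1/2-\varepsilon}$, and $\exp(\Theta(d^2))$ for $d^2\le K\le e^d$. In all our examples, moving the minimizer onto the best grid point reduces the hitting time to $O(K\log d)$.

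## 1 Introduction

Stochastic rounding (SR) lets an update smaller than the grid spacing take effect in expectation, which makes it a standard tool in low-precision training (Gupta et al., 2015; Croci et al., 2022). Most analyses of gradient methods with SR bound the optimization error (Li et al., 2017; Li and De Sa, 2019; Xia et al., 2025). Such bounds do not say when the iterates visit the best representable point.

Kim and Park (2026) studied this hitting time for gradient descent with SR (SR-GD) on quadratics. If the minimizer is a grid point and the condition number is bounded, they prove an $e^{O(d)}$ upper bound, and they match it using Hessians with a random eigenbasis. If the minimizer is off the grid, their lower bounds remain $e^{\Omega(d)}$ (their Theorems 10 and 12), but their general upper bound is $e^{O(d\log d)}$ (their Proposition 45). For condition number at most $K$, the constants in that proposition give the exponent $O(K\log(2K)\,d\log d)$. We know of no stronger worst-case bounds.

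The extra logarithm could plausibly be an artifact. The grid has only $e^{O(d)}$ points, and the slow example in their Theorem 12 has hitting time $e^{\Theta(d)}$. The logarithm enters because their proof prescribes the rounding of all $d$ coordinates for $\Theta(\log d)$ consecutive iterations. It is necessary only if some objective really requires a rare event of this size.

### 1.1 Contributions

We construct such objectives. Throughout, the Hessian is positive definite, the minimizer lies within the range of the grid, and $d$ is large.

We first show that SR-GD can be slower than exhaustive search (Section 3).

- For every fixed $K>1$, the hitting time can be $d^{\Omega(d)}$ with condition number at most $K$. The grid minimizer is the origin, and the minimizer is within any prescribed constant $\ell_\infty$ distance of it (Theorem 1).
- For $49\le K\le d^{1/2-\varepsilon}$, the hitting time can be $d^{\Omega(Kd)}$, and for $K=d^2$ it can be $e^{\Omega(d^2)}$ (Theorem 2). In these examples, some coordinates of the minimizer lie on the boundary of the grid.

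We then sharpen the upper bound so that it matches (Section 4).

- The worst expected hitting time is $\exp(\Theta(Kd\log d))$ for $1+\varepsilon\le K\le d^{1/2-\varepsilon}$, and $\exp(\Theta(d^2))$ for $d^2\le K\le e^d$ (Corollary 5). In the first range, the exponent is $d$ times the usual $K\log d$ iteration bound for exact gradient descent.
- For bounded condition number, the expected hitting time is $e^{O(d)}$ whenever the gradient step at a grid minimizer has $\ell_1$ length $O(d/\log d)$ grid spacings (Theorem 4). This threshold is sharp for every fixed $K\ge49$.

The lower bounds are worst-case constructions. They use clipping, and their constants are small. They do not determine the hitting time for random Hessians.

Several ingredients have precedents. Our upper bound refines the path argument of Kim and Park (2026, Proposition 45) and uses their potential. The lower bounds turn unbiased noise into a directed force, as in a Brownian ratchet (Reimann, 2002). They also use layers that pass information one step per iteration, as in the quadratic of Nesterov (2013). A hitting time of order $d^d$ is known for the (1+1) evolutionary algorithm (Droste et al., 2002), where it comes from a local optimum that can be left only by one very unlikely jump.

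## 2 Preliminaries

### 2.1 Notation

Absolute values and the relation $\le$ are entrywise for vectors and matrices, and $\preceq$ is the semidefinite order. We write $\mathbf 1_U$ for the indicator vector of a set $U$, and $\kappa(\mathbf A)$ for the condition number of $\mathbf A$. Logarithms are natural unless a base is shown.

### 2.2 Gradient descent with stochastic rounding

We use the model of Kim and Park (2026). Fix $M\in\mathbb N$, $\Delta>0$ and $S\in(0,1)$. Let $\mathcal G\triangleq\{j\Delta:j\in\mathbb Z,\ |j|\le M\}$ and $\mathcal W\triangleq\mathcal G^d$, and let $\Pi$ be the projection onto $[-M\Delta,M\Delta]$. The rounding of $u\in\mathbb R$ has the law
$$\Pr(\mathrm{SR}(u)=g)=\max\{0,\,1-|\Pi(u)-g|/\Delta\}\qquad(g\in\mathcal G),$$
whose mean is $\Pi(u)$.

An *instance* is an objective $f(\mathbf w)=\frac12(\mathbf w-\mathbf w^\star)^\top\mathbf A(\mathbf w-\mathbf w^\star)$ with $\mathbf A\succ\mathbf 0$ and $\mathbf w^\star\in[-M\Delta,M\Delta]^d$. With $\eta\triangleq S/\lambda_{\max}(\mathbf A)$, SR-GD is the Markov chain
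$$\mathbf w^{(t+1)}=\mathrm{SR}\big(\mathbf w^{(t)}-\eta\nabla f(\mathbf w^{(t)})\big),\qquad\mathbf w^{(0)}\in\mathcal W,$$
where each coordinate is rounded with fresh randomness.

### 2.3 Hitting times

Let $\mathcal M$ be the set of *grid minimizers*, i.e., minimizers of $f$ over $\mathcal W$, and let $\tau_{\mathcal M}$ be the first time that the chain is in $\mathcal M$. Define $T(d,K)$ as the supremum of $\mathbb E[\tau_{\mathcal M}]$ over all initializers and all instances with $\kappa(\mathbf A)\le K$.

For $\mathbf v\in\mathcal M$, we measure the gradient step at $\mathbf v$ by
$$\sigma(\mathbf v)\triangleq\eta\|\nabla f(\mathbf v)\|_1/\Delta\le\sqrt d\,\|\mathbf v-\mathbf w^\star\|_2/\Delta\le2Md.\tag{1}$$
It is zero if $\mathbf w^\star\in\mathcal W$.

For comparison, we recall the contraction argument of Kim and Park (2026, Proposition 35). Put $\mathbf J\triangleq\mathbf I-\eta\mathbf A$. Since $\mathbb E|\mathrm{SR}(u)-g|\le|u-g|$ for $g\in\mathcal G$, a target $\mathbf w^\star\in\mathcal W$ satisfies $\mathbb E|\mathbf w^{(t)}-\mathbf w^\star|\le|\mathbf J|^t|\mathbf w^{(0)}-\mathbf w^\star|$. Markov's inequality then gives
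$$\Pr(\tau_{\mathcal M}>t)\le2Md\,\big\||\mathbf J|\big\|_2^t\qquad\text{if }\mathbf w^\star\in\mathcal W.\tag{2}$$

Hidden constants may depend on $M$, $S$ and the parameters declared constant in each statement.

## 3 Superexponential hitting times

### 3.1 Well-conditioned Hessians

The first theorem shows that the $e^{O(d\log d)}$ bound is attained under any constant bound $K>1$ on the condition number. Its proof is in Appendix A.

**Theorem 1.** *Let $K>1$ and $\varepsilon>0$ be constants. There are $c>0$ and $d_0$, depending only on $M,S,K,\varepsilon$, such that every $d\ge d_0$ admits an instance with*
$$\kappa(\mathbf A)\le K,\qquad A_{ij}\le0\ \ (i\ne j),\qquad\|\mathbf w^\star\|_\infty\le\varepsilon\Delta,\qquad\mathcal M=\{\mathbf 0\},$$
*for which SR-GD from $\mathbf w^{(0)}=\Delta\mathbf 1$ satisfies*
$$\Pr(\tau_{\mathcal M}\le d^{cd})\le d^{-cd}.$$

Here $|\mathbf J|=\mathbf J$ has norm at most $1-S/K$. By Eq. (2), replacing $\mathbf w^\star$ by $\mathbf 0$ gives an $O(\log d)$ hitting time with the same Hessian, grid minimizer and initializer. This widens the separation in Theorem 12 of Kim and Park (2026), from $O(\log d)$ versus $e^{\Omega(d)}$ to $O(\log d)$ versus $d^{\Omega(d)}$.

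**Proof sketch of Theorem 1.** The coordinates have three roles. The *sources* have off-grid targets, so they keep fluctuating. Each *rectifier* follows a group of sources. It is sometimes clipped from above but never from below, so the average of the $\Theta(d)$ rectifiers is pushed away from zero. Keeping that average near zero for $L$ iterations has probability $e^{-\Omega(dL)}$.

The *delay layers* have geometrically decreasing sizes, and there are $L=\Theta(\log d)$ of them. A large layer can saturate a much smaller one through a coupling of small operator norm. Hence, once the rectifier average leaves a small interval, a saturated layer travels down the chain, whatever the rounding outcomes are. A visit to $\mathbf 0$ therefore requires the average to have stayed in that interval for the previous $L$ iterations.

### 3.2 Growing condition numbers

A larger condition number permits a longer delay. The following theorem is proved in Appendix B.

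**Theorem 2.** *Let $\varepsilon\in(0,1/2)$ be a constant. There are $c>0$ and $d_0$, depending only on $M,S,\varepsilon$, such that the following holds for $d\ge d_0$. In each case below, there is an instance with $\kappa(\mathbf A)\le K$, $\||\mathbf J|\|_2\le1-S/K$ and a unique grid minimizer $\mathbf v$, for which SR-GD from $\Delta\mathbf 1$ satisfies*
$$\Pr(\tau_{\mathcal M}\le e^{cE})\le e^{-cE}.$$

*(i) $49\le K\le d^{1/2-\varepsilon}$ and $E=Kn\log d$, where $n$ is any given integer in $[d/\log d,\,d/4]$. In this case also $\sigma(\mathbf v)\le n$.*

*(ii) $\sqrt d\le K\le d^2$ and $E=d\,(Kd)^{1/3}$.*

By Eq. (2), replacing $\mathbf w^\star$ by $\mathbf v$ again gives an $O(K\log d)$ hitting time.

**Proof sketch of Theorem 2.** We place the rectifier targets on the lower boundary of the grid, so that their displacement has only one sign. We replace the delay layers by a tree that branches once every $\ell$ levels. SR-GD must clear this tree from the leaves to the root. It can clear at most one level per iteration, and only when the rectifiers are atypically quiet. Otherwise, cleared levels tend to refill. This gives the following proposition, from which Theorem 2 follows by choosing parameters.

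**Proposition 3.** *Let $\rho\triangleq S/256$. Suppose that $n,\ell,m\in\mathbb N$ and $a\in(0,1/7]$ satisfy*
$$a\ell^22^m\le\frac{\rho^2n}{1024},\qquad2^m\log\frac8{Sa}\le\frac{\rho n}8,\qquad3n+\ell2^m\le d.\tag{3}$$
*Then there is an instance with $\kappa(\mathbf A)\le7\ell/a$, $\||\mathbf J|\|_2\le1-Sa/(7\ell)$, $\mathcal M=\{\mathbf v\}$ and $\sigma(\mathbf v)\le n$, for which SR-GD from $\Delta\mathbf 1$ satisfies*
$$\Pr(\tau_{\mathcal M}\le t)\le(t+1)\,e^{-\rho n\ell m/8}\qquad\text{for every integer }t\ge0.$$

The linear dependence on $K$ comes from integrality. The Laplacian of the tree has smallest eigenvalue of order $\ell^{-2}$. On integer vectors, however, its quadratic form is controlled by the isoperimetric constant, which has order $\ell^{-1}$. The empty tree therefore stays optimal on the grid under an upward force of order $1/\ell$. This force cancels the pull of a ridge term of order $1/\ell$, which allows $\ell=\Theta(K)$.

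## 4 Matching upper bounds

The next theorem separates the cost of an off-grid target from the cost that is present for every target. Its proof is in Appendix C.

**Theorem 4.** *There is $C>0$, depending only on $M,S$, such that for every instance with $\kappa(\mathbf A)\le K$, every $\mathbf v\in\mathcal M$ and every initializer,*
$$\mathbb E[\tau_{\mathcal M}]\le\exp\Big(C\Big[d\log(2K)+d\sqrt{\min\{K,d\}}+\sigma(\mathbf v)\min\{K\log(2d),\,d\}\Big]\Big).$$

**Proof sketch of Theorem 4.** Following Kim and Park (2026), we round toward $\mathbf v$ unless that outcome is too unlikely. They charge $O(\log(2K))$ in log-probability to every coordinate at every step. We show that this charge is needed only $O(d)$ times along the whole path, because each occurrence is paid for by a decrease of the potential. The other coordinates cost only the $\ell_1$ length of the gradient step.

**Corollary 5.** *Let $\varepsilon\in(0,1/2)$ be a constant. For large $d$, uniformly in $K$,*
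$$\log T(d,K)=\begin{cases}\Theta(Kd\log d),&1+\varepsilon\le K\le d^{1/2-\varepsilon},\\ \Theta(d^2),&d^2\le K\le e^d.\end{cases}$$

*Proof.* The upper bounds follow from Theorem 4 and Eq. (1). For the first lower bound, use Theorem 1 with condition number $1+\varepsilon$ if $K<49$, and Theorem 2(i) with $n=\lfloor d/4\rfloor$ otherwise. For the second, use Theorem 2(ii) with condition number $d^2$. □

**Tightness in $\sigma$.** In the range of Theorem 2(i), the worst expected hitting time among instances with $\sigma(\mathbf v)\le n$ is $\exp(\Theta(Kn\log d))$, by Theorems 2 and 4. Thus, for fixed $K\ge49$, the condition $\sigma(\mathbf v)=O(d/\log d)$ guarantees an $e^{O(d)}$ bound, and no bound on $\sigma(\mathbf v)$ of larger order does.

**Remaining cases.** For on-grid targets, Theorem 4 gives the exponent $O(\sqrt K\,d)$, whereas the proof of Theorem 2 of Kim and Park (2026) gives $O(K\log(2K)\,d)$. We do not claim that $\sqrt K$ is optimal. For general targets and $\sqrt d\le K\le d^2$, our bounds on $\log T(d,K)$ are $\Omega(d(Kd)^{1/3})$ and $O(d\min\{K\log d,d\})$, and we leave this gap open.

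## References

M. Croci, M. Fasi, N. J. Higham, T. Mary, and M. Mikaitis. Stochastic rounding: implementation, error analysis and applications. *Royal Society Open Science*, 9(3):211631, 2022.

S. Droste, T. Jansen, and I. Wegener. On the analysis of the (1+1) evolutionary algorithm. *Theoretical Computer Science*, 276:51–81, 2002.

S. Gupta, A. Agrawal, K. Gopalakrishnan, and P. Narayanan. Deep learning with limited numerical precision. In *ICML*, 2015.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525, 1982.

N. Kim and S. Park. On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives. arXiv:2612.06845, 2026.

H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein. Training quantized nets: A deeper understanding. In *NeurIPS*, 2017.

Z. Li and C. De Sa. Dimension-free bounds for low-precision training. In *NeurIPS*, 2019.

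Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Springer, 2013.

P. Reimann. Brownian motors: noisy transport far from equilibrium. *Physics Reports*, 361:57–265, 2002.

L. Xia, S. Massei, and M. E. Hochstenbach. On the convergence of the gradient descent method with stochastic fixed-point rounding errors under the Polyak–Łojasiewicz inequality. *Computational Optimization and Applications*, 90(3):753–799, 2025.

## A Well-conditioned Hessians

In all appendices we rescale so that $\Delta=1$, and a prime denotes the value after one iteration. If a construction uses fewer than $d$ coordinates, we add uncoupled coordinates with Hessian $1$ and target $0$. Both constructions already have a diagonal entry equal to $1$. Hence the added coordinates change none of $\kappa(\mathbf A)$, $\eta$, $\||\mathbf J|\|_2$ and $\sigma$. They preserve uniqueness of the grid minimizer and can only delay the hit, so we omit them.

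### A.1 Construction

Define the following constants, none of which depends on $d$:
$$\alpha\triangleq\min\Big\{\frac18,\frac{K-1}{K+1}\Big\},\quad\gamma\triangleq\frac{8M}S,\quad r\triangleq\min\Big\{\varepsilon,\frac1{4\gamma}\Big\},\quad q\triangleq\Big\lceil\max\Big\{\frac{4\gamma^2}{\alpha^2},\frac{2\gamma M}r\Big\}\Big\rceil,$$
$$\delta\triangleq\frac1{16}\Big(\frac{Sr}4\Big)^q,\qquad\Gamma\triangleq\frac\gamma\delta,\qquad Q\triangleq\Big\lceil\frac{4\Gamma^2}{\alpha^2}\Big\rceil.$$
Let $n\triangleq\lfloor d/(q+2)\rfloor$ and $L\triangleq\lfloor\log_Qn\rfloor$. The coordinates are:

- a set $Y_0$ of $n_0\triangleq n$ rectifiers;
- disjoint groups $X_i$ of $q$ sources, one for each $i\in Y_0$, with union $X$;
- layers $Y_1,\dots,Y_L$ of sizes $n_k\triangleq Q^{L-k}$.

We have $n_{k+1}\le n_k/Q$, so at most $(q+2)n\le d$ coordinates are used.

Set $\mathbf w^\star\triangleq r\mathbf 1_X$ and $\mathbf A\triangleq\mathbf I-\mathbf P$. The nonzero entries of the symmetric matrix $\mathbf P$ are
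$$P_{ij}=P_{ji}=\gamma/q\quad(i\in Y_0,\ j\in X_i),\qquad P_{ij}=P_{ji}=\Gamma/n_k\quad(i\in Y_{k+1},\ j\in Y_k).$$

**Lemma 6.** *We have $\mathbf A\succ\mathbf 0$, $\kappa(\mathbf A)\le K$, $\eta\in[S/2,S]$ and $\mathcal M=\{\mathbf 0\}$.*

*Proof.* The block of $\mathbf P$ joining $X$ to $Y_0$ has norm $\gamma/\sqrt q\le\alpha/2$. The block joining $Y_k$ to $Y_{k+1}$ has norm $\Gamma\sqrt{n_{k+1}/n_k}\le\alpha/2$. Taking alternate links of the chain $X,Y_0,\dots,Y_L$ writes $\mathbf P$ as a sum of two block-diagonal matrices, each of norm at most $\alpha/2$. Thus the spectrum of $\mathbf A$ lies in $[1-\alpha,1+\alpha]$. Since also $\lambda_{\max}(\mathbf A)\ge A_{11}=1$, the first three claims follow.

The entries of $\mathbf A\mathbf w^\star$ are $r$, $-\gamma r$ and $0$, so $\|\mathbf A\mathbf w^\star\|_\infty\le1/4$. For a nonzero integer vector $\mathbf w$, we have $\|\mathbf w\|_1\le\|\mathbf w\|_2^2$, and hence
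$$f(\mathbf w)-f(\mathbf 0)\ge\tfrac7{16}\|\mathbf w\|_2^2-\tfrac14\|\mathbf w\|_1>0.\qquad\square$$

### A.2 One-step estimates

Let $m_k$, $\bar x_i$ and $\bar x$ be the averages of $\mathbf w$ over $Y_k$, $X_i$ and $X$. Put $e_k\triangleq\Gamma(n_{k+1}/n_k)m_{k+1}$ for $k<L$, and $e_L\triangleq0$. Then
$$|e_k|\le\Gamma M/Q\le M/\Gamma\le\delta.$$
The update $\mathbf u=\mathbf w-\eta\nabla f(\mathbf w)$, before clipping and rounding, is
$$\begin{aligned}u_j&=(1-\eta)w_j+\eta(r+\gamma w_i/q)&&(j\in X_i),\\u_i&=(1-\eta)w_i+\eta\big(\gamma(\bar x_i-r)+e_0\big)&&(i\in Y_0),\\u_i&=(1-\eta)w_i+\eta(\Gamma m_{k-1}+e_k)&&(i\in Y_k,\ k\ge1).\end{aligned}\tag{A.1}$$
We will use $\eta\gamma\ge4M$ and $\gamma r+\delta\le1$.

**Lemma 7.** *If $1\le k\le L$ and $|m_{k-1}|\ge\delta$, then $|m_k'|=M$ for every rounding outcome.*

*Proof.* If $m_{k-1}\ge\delta$, every $i\in Y_k$ has $u_i\ge-M+\eta\gamma-\delta\ge M$. The case $m_{k-1}\le-\delta$ is symmetric. □

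Call a group $X_i$ *full* if all its coordinates equal $1$. Let $\nu$ be the fraction of groups that are full, and define
$$\phi\triangleq m_0+\gamma\bar x.$$
Call a transition from $\mathbf w$ *good* if $\nu'\ge8\delta$ and $\phi'\le\mathbb E[\phi'\mid\mathbf w]+2\delta$.

**Lemma 8.** *Suppose that all sources lie in $\{0,1\}$. Then they remain there, and*
$$\mathbb E[\phi'\mid\mathbf w]-\phi\le|m_0|+\delta-\nu.\tag{A.2}$$
*The transition is good with probability at least $1-2e^{-4\delta^2n}$.*

*Proof.* By the choice of $q$, we have $r+\gamma w_i/q\in[r/2,3r/2]\subset[0,1]$. Every source therefore has $u_j\in[Sr/4,1]$. It is not clipped, it stays in $\{0,1\}$, and it becomes $1$ with probability at least $Sr/4$. Averaging gives
$$\mathbb E[\bar x'\mid\mathbf w]=(1-\eta)\bar x+\eta(r+\gamma m_0/q).$$

For a rectifier, $\gamma(\bar x_i-r)+e_0\ge-1\ge-M$, so $u_i\ge-M$ and $\Pi(u_i)\le u_i$. If $X_i$ is full, then $u_i\ge-M+4M-1\ge M+1$, so $\Pi(u_i)\le u_i-1$. Therefore
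$$\mathbb E[m_0'\mid\mathbf w]\le(1-\eta)m_0+\eta\big(\gamma(\bar x-r)+e_0\big)-\nu.$$
In $\phi$, the terms involving $\bar x-r$ cancel:
$$\mathbb E[\phi'\mid\mathbf w]-\phi\le-\eta(1-\gamma^2/q)m_0+\eta e_0-\nu.$$
Since $\gamma^2/q\le1$, this proves Eq. (A.2).

Given $\mathbf w$, the groups become full independently, each with probability at least $(Sr/4)^q=16\delta$. Hoeffding's inequality gives $\Pr(\nu'<8\delta\mid\mathbf w)\le e^{-128\delta^2n}$.

Also, $\phi'$ is a sum of independent terms, of which $n$ have range at most $1/n$ and $qn$ have range at most $\gamma/(qn)$. The squared ranges sum to at most $2/n$. By Hoeffding's inequality, $\phi'$ exceeds its conditional mean by more than $2\delta$ with probability at most $e^{-4\delta^2n}$. □

### A.3 Proof of Theorem 1

The stated properties of the instance follow from the construction and Lemma 6. Start from $\mathbf 1$, so that Lemma 8 applies at all times.

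Suppose that $\mathbf w^{(t)}=\mathbf 0$. By Lemma 7, $|m_0^{(s)}|\ge\delta$ implies $|m_k^{(s+k)}|\ge\delta$ for every $0\le k\le L$. Since $m_0^{(0)}=1$, we must have $t>L$ and
$$|m_0^{(s)}|<\delta\qquad\text{for all }t-L\le s\le t.$$

Let $h\triangleq\lceil(2M+\gamma)/(4\delta)\rceil+2$. Among the $L$ transitions preceding time $t$, fix $\lfloor L/h\rfloor$ disjoint blocks of $h$ consecutive transitions. Suppose that all transitions in one block are good. Each of them except the first then starts from a state with $\nu\ge8\delta$ and $|m_0|<\delta$. By Eq. (A.2), it changes $\phi$ by at most
$$\delta+\delta-8\delta+2\delta=-4\delta.$$
The total decrease exceeds $2M+\gamma$, which is impossible because $\phi\in[-M,M+\gamma]$.

Hence, on the event $\mathbf w^{(t)}=\mathbf 0$, every block contains a transition that is not good. Conditional on the history before a block, this has probability at most $2he^{-4\delta^2n}$. For every $t$, we conclude that
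$$\Pr(\mathbf w^{(t)}=\mathbf 0)\le\big(2he^{-4\delta^2n}\big)^{\lfloor L/h\rfloor}.$$
Here $h$ and $\delta$ are constants, $n=\Theta(d)$ and $L=\Theta(\log d)$. The right side is therefore at most $d^{-2cd}$ for some $c>0$ and all large $d$. A union bound over $1\le t\le d^{cd}$ finishes the proof. □

## B Growing condition numbers

### B.1 An inequality for integer vectors on a tree

Let $L\triangleq\ell m$. Consider the rooted tree with levels $0,\dots,L$ in which level $k$ has $N_k\triangleq2^{\lfloor k/\ell\rfloor}$ vertices and each vertex of level $k-1$ has $N_k/N_{k-1}$ children. Let $V$ be the union of levels $0,\dots,L-1$, so that $N\triangleq|V|\le\ell2^m$.

Extend each $\mathbf z\in\mathbb R^V$ by zero on level $L$, and define the symmetric matrix $\boldsymbol\Lambda$ by
$$\mathbf z^\top\boldsymbol\Lambda\mathbf z=\sum_{\text{edges }ij}(z_i-z_j)^2.$$
All degrees are at most $3$, so $\mathbf 0\preceq\boldsymbol\Lambda\preceq6\mathbf I$.

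**Lemma 9.** *Every $\mathbf z\in\mathbb Z^V$ satisfies $\mathbf z^\top\boldsymbol\Lambda\mathbf z\ge\|\mathbf z\|_1/(2\ell)$.*

*Proof.* Let $Z_k$ be the sum of $|z_i|$ over level $k$. Let $G_k$ be the sum of $|z_i-z_j|$ over the edges between levels $k-1$ and $k$. Summing the triangle inequality over these edges gives
$$Z_{k-1}/N_{k-1}\le(Z_k+G_k)/N_k.$$
As $Z_L=0$, we obtain $Z_j\le N_j\sum_{k>j}G_k/N_k$. Since $\sum_{j<k}N_j\le2\ell N_k$, summing over $j$ gives $\|\mathbf z\|_1\le2\ell\sum_kG_k$. Finally, $|z_i-z_j|\le(z_i-z_j)^2$ for integers. □

### B.2 Construction

Assume Eq. (3), and set
$$\mu\triangleq\frac a{4\ell},\qquad\mathbf B\triangleq a\boldsymbol\Lambda+\mu\mathbf I,\qquad\mathbf z^\star\triangleq\mu\mathbf B^{-1}\mathbf 1,\qquad\beta\triangleq\frac{2a}\rho.$$
Then $\mu\mathbf I\preceq\mathbf B\preceq\mathbf I$, and $\mathbf I-\mathbf B$ is entrywise nonnegative. Hence $\mathbf B^{-1}=\sum_{k\ge0}(\mathbf I-\mathbf B)^k$ is entrywise nonnegative too. Since $\mathbf B\mathbf 1\ge\mu\mathbf 1$, it follows that $\mathbf 0\le\mathbf z^\star\le\mathbf 1$. The first condition in Eq. (3) gives
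$$\beta^2N/n\le\mu/64,\qquad\beta N/n\le1/64.\tag{B.1}$$

Write $\mathbf w=(\mathbf x,\ \mathbf y-M\mathbf 1,\ \mathbf z)$, where $\mathbf x\in\mathbb R^n$, $\mathbf y=(\mathbf y^+,\mathbf y^-)\in\mathbb R^n\times\mathbb R^n$ and $\mathbf z\in\mathbb R^V$. On the grid, $\mathbf y\ge\mathbf 0$. Let $s\triangleq\mathbf 1^\top\mathbf y/n$, and define
$$\begin{aligned}f(\mathbf w)\triangleq{}&\tfrac12\|\mathbf x-\tfrac14\mathbf 1\|_2^2+\tfrac12\|\mathbf y\|_2^2+\tfrac12(\mathbf z-\mathbf z^\star)^\top\mathbf B(\mathbf z-\mathbf z^\star)\\&-\tfrac18(\mathbf x-\tfrac14\mathbf 1)^\top(\mathbf y^+-\mathbf y^-)-\beta s\,\mathbf 1^\top(\mathbf z-\mathbf z^\star).\end{aligned}$$
This is a quadratic form in $\mathbf w-\mathbf w^\star$, where $\mathbf w^\star\triangleq(\frac14\mathbf 1,-M\mathbf 1,\mathbf z^\star)$ lies within the range of the grid. Let $\mathbf v\triangleq(\mathbf 0,-M\mathbf 1,\mathbf 0)$.

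**Lemma 10.** *The Hessian $\mathbf A$ is positive definite, and*
$$\kappa(\mathbf A)\le7\ell/a,\quad\eta\in[4S/5,S],\quad\big\||\mathbf J|\big\|_2\le1-Sa/(7\ell),\quad\mathcal M=\{\mathbf v\},\quad\sigma(\mathbf v)\le n.$$

*Proof.* Put $W\triangleq\|\mathbf x\|_2^2+\|\mathbf y\|_2^2+\mu\|\mathbf z\|_2^2$. By Cauchy–Schwarz and Eq. (B.1), all real $\mathbf x,\mathbf y,\mathbf z$ satisfy
$$\tfrac18|\mathbf x|^\top(|\mathbf y^+|+|\mathbf y^-|)+\tfrac\beta n\|\mathbf y\|_1\|\mathbf z\|_1\le\tfrac{\sqrt2}8\|\mathbf y\|_2\big(\|\mathbf x\|_2+\sqrt\mu\|\mathbf z\|_2\big)\le W/8.\tag{B.2}$$
Thus the quadratic form of $\mathbf A$ differs from $\|\mathbf x\|_2^2+\|\mathbf y\|_2^2+\mathbf z^\top\mathbf B\mathbf z$ by at most $W/4$. The spectrum of $\mathbf A$ therefore lies in $[3\mu/4,5/4]$. Together with $A_{11}=1$, this gives the bounds on $\kappa(\mathbf A)$ and $\eta$.

By Eq. (B.2), the same spectral bounds hold for the matrix $\tilde{\mathbf A}$ obtained by replacing each off-diagonal entry $A_{ij}$ by $-|A_{ij}|$. The matrix $|\mathbf J|=\mathbf I-\eta\tilde{\mathbf A}$ is symmetric and entrywise nonnegative, so its norm is its largest eigenvalue. This eigenvalue is at most $1-3S\mu/5\le1-Sa/(7\ell)$.

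For $\mathbf w\in\mathcal W$, expanding $f$ and using Eq. (B.2) gives
$$\begin{aligned}f(\mathbf w)-f(\mathbf v)\ge{}&\big(\tfrac12\|\mathbf x\|_2^2-\tfrac14\|\mathbf x\|_1\big)+\big(\tfrac12\|\mathbf y\|_2^2-\tfrac1{32}\|\mathbf y\|_1\big)\\&+\big(\tfrac12\mathbf z^\top\mathbf B\mathbf z-\mu\|\mathbf z\|_1\big)+\beta s\,\mathbf 1^\top\mathbf z^\star-W/8.\end{aligned}$$
By integrality, the first two brackets are at least $\|\mathbf x\|_2^2/4$ and $\|\mathbf y\|_2^2/4$. By Lemma 9, the third is at least $\mu\|\mathbf z\|_2^2/2$. The term $\beta s\mathbf 1^\top\mathbf z^\star$ is nonnegative. Hence $f(\mathbf w)-f(\mathbf v)\ge W/8$, and $\mathcal M=\{\mathbf v\}$.

Finally, summing the gradient at $\mathbf v$ over the three blocks gives
$$\|\nabla f(\mathbf v)\|_1\le\tfrac n4+2n\big(\tfrac1{32}+\tfrac1{64}\big)+\mu N\le n.\qquad\square$$

### B.3 Proof of Proposition 3

It remains to bound the hitting time. Before clipping and rounding, the updates of $\mathbf z$ and $y_j^\pm$ are, respectively,
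$$(\mathbf I-\eta\mathbf B)\mathbf z+\eta(\mu+\beta s)\mathbf 1\qquad\text{and}\qquad(1-\eta)y_j^\pm\pm\tfrac\eta8\big(x_j-\tfrac14\big)+\tfrac{\eta\beta}n\mathbf 1^\top(\mathbf z-\mathbf z^\star).\tag{B.3}$$
The matrix $\mathbf I-\eta\mathbf B$ is entrywise nonnegative, and $s\ge0$. Starting from $\mathbf w^{(0)}=\mathbf 1$, we therefore have $\mathbf z\ge\mathbf 0$ at all times.

**The rectifiers are rarely quiet.** Since $x_j$ is an integer, $|x_j-\frac14|\ge\frac14$. By Eqs. (B.1) and (B.3), one of $y_j^+$ and $y_j^-$ has an update of at least $\eta(\frac1{32}-\frac1{64})\ge2\rho$. That coordinate becomes at least $1$ with probability at least $2\rho$, independently over $j$. With $R\triangleq e^{\rho n/8}$, the Chernoff bound gives
$$\Pr(s'<\rho\mid\mathbf w)\le e^{-\rho n/4}=R^{-2}.\tag{B.4}$$

**The tree clears one level at a time.** Let $U_k$ be the union of levels $0,\dots,k-1$, with $U_0=\varnothing$. For the current state, let $k$ be the largest integer in $\{0,\dots,L\}$ with $\mathbf z\ge\mathbf 1_{U_k}$. Initially $k=L$, whereas $k=0$ at $\mathbf v$.

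Suppose that $k\ge1$. By Eq. (B.3), the update of $\mathbf z$ is at least
$$\mathbf 1_{U_k}-\eta a\boldsymbol\Lambda\mathbf 1_{U_k}+\eta\beta s\mathbf 1.$$
The vector $\boldsymbol\Lambda\mathbf 1_{U_k}$ vanishes on $U_{k-1}$, is at most $2$ on level $k-1$, and equals $-1$ on level $k$ if $k<L$. An update of at least $1$ always rounds to a value of at least $1$. Since $\beta\rho=2a$, we obtain three facts:

1. We always have $k'\ge k-1$.
2. If $s\ge\rho$, then $k'\ge k$.
3. If $s\ge\rho$ and $k<L$, then $k'\ge k+1$ with probability at least $p\triangleq(Sa/2)^{2^m}$.

For the third, level $k$ has at most $2^m$ vertices, and each independently becomes at least $1$ with probability at least $\eta a\ge Sa/2$. The second condition in Eq. (3) gives $p\ge4/R$, and in particular $R\ge4$.

**Drift of the level.** We use an exponential potential, as in Hajek (1982). Let $\mathcal H_t$ be generated by $\mathbf w^{(0)},\dots,\mathbf w^{(t-1)}$ and $\mathbf z^{(t)}$. The level $k_t$ is $\mathcal H_t$-measurable.

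Given the earlier iterates, $\mathbf y^{(t)}$ and $\mathbf z^{(t)}$ are independent. Hence Eq. (B.4) gives $\Pr(s^{(t)}<\rho\mid\mathcal H_t)\le R^{-2}$ for $t\ge1$. This also holds for $t=0$, since $s^{(0)}=2(M+1)$.

Let $\Phi_t\triangleq R^{L-k_t}$. If $1\le k_t<L$, the three facts give
$$\frac{\mathbb E[\Phi_{t+1}\mid\mathcal H_t]}{\Phi_t}\le1+R^{-2}(R-1)-(1-R^{-2})\,p\,(1-R^{-1})\le1+\frac1R-\frac p4\le1.$$
If $k_t=L$, then $\Phi_t=1$ and $\mathbb E[\Phi_{t+1}\mid\mathcal H_t]\le1+1/R\le\Phi_t+1$.

Let $\tau_0\le\tau_{\mathcal M}$ be the first time that $k_t=0$. The two drift bounds give $\mathbb E[\Phi_{t\wedge\tau_0}]\le t+1$. By Markov's inequality,
$$\Pr(\tau_{\mathcal M}\le t)\le\Pr(\Phi_{t\wedge\tau_0}\ge R^L)\le(t+1)e^{-\rho n\ell m/8}.\qquad\square$$

### B.4 Proof of Theorem 2

For (i), take $a=1/7$, $\ell=\lfloor K/49\rfloor$ and $m=\lfloor\varepsilon\log_2d\rfloor$. Then $7\ell/a\le K$ and $\ell^22^m\le d^{1-\varepsilon}$. Since $d/\log d\le n\le d/4$, Eq. (3) holds for large $d$. Moreover, $n\ell m=\Omega(Kn\log d)$.

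For (ii), take $n=\lfloor d/4\rfloor$, $m=1$, $\ell=\lfloor c_1(Kd)^{1/3}\rfloor$ and $a=7\ell/K$, where $c_1>0$ is a small constant depending on $S$. In this range, $\sqrt d\le(Kd)^{1/3}\le\min\{K,d\}$. For large $d$, we thus have $\ell\ge1$ and
$$d^{-2}\le a\le7c_1,\qquad2a\ell^2\le14c_1^3d,\qquad2\ell\le2c_1d.$$
For small enough $c_1$ and large $d$, these imply $a\le1/7$ and Eq. (3). Here $7\ell/a=K$ and $n\ell m=\Omega(d(Kd)^{1/3})$.

In both cases, Proposition 3 gives $\Pr(\tau_{\mathcal M}\le t)\le(t+1)e^{-3cE}$ for some $c>0$. Taking $t=\lfloor e^{cE}\rfloor$ proves the theorem. □

## C Upper bound

Fix $\mathbf v\in\mathcal M$, and write $\sigma\triangleq\sigma(\mathbf v)$ and $\mathbf H\triangleq\eta\mathbf A$. Then $(S/K)\mathbf I\preceq\mathbf H\preceq S\mathbf I$. For $\mathbf w\in\mathcal W$, set
$$\mathbf z\triangleq\mathbf w-\mathbf v,\quad\mathbf g\triangleq\eta\nabla f(\mathbf w),\quad F(\mathbf w)\triangleq\eta\big(f(\mathbf w)-f(\mathbf v)\big)\ge0,\quad\Psi(\mathbf w)\triangleq F(\mathbf w)+\tfrac12\|\mathbf z\|_1.$$
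Define
$$\theta\triangleq\frac{S(1-S)}{4K},\qquad C_0\triangleq\frac{40M}{S(1-S)}.$$
Among the values that $\mathrm{SR}(w_i-g_i)$ takes with probability at least $\theta$, let $w_i^+$ be the one nearest to $v_i$. Such a value exists because $\theta<1/2$. Put
$$\boldsymbol\delta\triangleq\mathbf w^+-\mathbf w,\qquad D\triangleq\Psi(\mathbf w)-\Psi(\mathbf w^+),\qquad b_i\triangleq|\Pi(w_i-g_i)-w_i|\le|g_i|.$$

We will use the implication
$$g_iz_i>0\ \text{ and }\ |g_i|\ge\theta\quad\Longrightarrow\quad\delta_i\ne0.\tag{C.1}$$
Indeed, the update then points toward $v_i$, and $b_i\ge\min\{|g_i|,1\}\ge\theta$. If $b_i\ge1$, staying at $w_i$ is impossible. Otherwise the neighbor of $w_i$ toward $v_i$ has probability $b_i\ge\theta$ and is selected.

### C.1 Decrease of the potential

**Lemma 11.** *We have $\|\boldsymbol\delta\|_2^2\le C_0D$, $\ \|\mathbf H\mathbf z\|_2^2\le C_0D$ and $\Psi(\mathbf w)\le C_0KD$.*

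*Proof.* Let $\chi_i\triangleq g_i\delta_i+\frac12\delta_i^2+\frac12(|z_i+\delta_i|-|z_i|)$. Since $\mathbf H\preceq S\mathbf I$,
$$D\ge\tfrac{1-S}2\|\boldsymbol\delta\|_2^2-\sum_i\chi_i.\tag{C.2}$$

We claim that $\chi_i\le\theta\delta_i^2$. This is clear if $\delta_i=0$, so let $k\triangleq|\delta_i|\ge1$. Then $g_i\delta_i=-k|g_i|$ and $|g_i|\ge b_i>k-1$. Let $\hat w\triangleq w_i^+-\operatorname{sign}(\delta_i)$, which the rounding takes with probability $\max\{0,k-b_i\}$. There are two cases.

- If $w_i^+$ is nearer to $v_i$ than $\hat w$ is, then $|z_i+\delta_i|-|z_i|=-k$. Hence $\chi_i\le-k(k-1)+\frac12k(k-1)\le0$.
- Otherwise $\hat w$ is nearer but was not selected, so $b_i>k-\theta$. Hence $\chi_i\le-k(k-\theta)+\frac12k(k+1)\le\theta k$.

This proves the claim. Since $\theta\le(1-S)/4$, Eq. (C.2) gives $\|\boldsymbol\delta\|_2^2\le4D/(1-S)$, which implies the first bound. Using $\chi_i\le-|g_i\delta_i|+\delta_i^2$ in Eq. (C.2) instead gives
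$$\sum_i|g_i\delta_i|\le D+\|\boldsymbol\delta\|_2^2\le\frac{5D}{1-S}.$$

Because $F$ is quadratic and $F(\mathbf v)=0$, we have $\mathbf g^\top\mathbf z=F(\mathbf w)+\frac12\mathbf z^\top\mathbf H\mathbf z$. By Eq. (C.1) and $|z_i|\le2M$,
$$\mathbf g^\top\mathbf z\le2M\sum_i|g_i\delta_i|+\theta\|\mathbf z\|_1.$$
Also, $\|\mathbf z\|_1\le\|\mathbf z\|_2^2\le(K/S)\,\mathbf z^\top\mathbf H\mathbf z$, so $\theta\|\mathbf z\|_1\le\frac14\mathbf z^\top\mathbf H\mathbf z$. Combining these inequalities gives
$$F(\mathbf w)+\tfrac14\mathbf z^\top\mathbf H\mathbf z\le\frac{10MD}{1-S}.$$
The second bound follows from $F(\mathbf w)\ge0$ and $\|\mathbf H\mathbf z\|_2^2\le\mathbf z^\top\mathbf H\mathbf z$. The third follows from $\Psi(\mathbf w)\le(2K/S)\big(F(\mathbf w)+\frac14\mathbf z^\top\mathbf H\mathbf z\big)$. □

### C.2 Probability of the selected transition

**Lemma 12.** *The transition from $\mathbf w$ to $\mathbf w^+$ has probability at least*
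$$\exp\Big(-17C_0D\log(1/\theta)-2\sqrt{C_0dD}-2\sigma\Big).$$

*Proof.* Call $i$ *expensive* if $\delta_i\ne0$ or $b_i>3/4$. At most $\|\boldsymbol\delta\|_2^2$ coordinates have $\delta_i\ne0$.

Suppose that $\delta_i=0$ and $b_i>3/4$, and let $\xi\triangleq-\operatorname{sign}(g_i)$. By Eq. (C.1), $\xi z_i\ge0$. Since $b_i>0$, we have $w_i+\xi\in\mathcal G$, and hence $v_i+\xi\in\mathcal G$. Comparing $\mathbf v$ with this grid neighbor gives
$$-\xi\,\eta\nabla_if(\mathbf v)\le H_{ii}/2\le1/2.$$
But $-\xi g_i>3/4$ and $\mathbf g=\eta\nabla f(\mathbf v)+\mathbf H\mathbf z$, so $|(\mathbf H\mathbf z)_i|>1/4$.

By Lemma 11, the number of expensive coordinates is therefore at most
$$\|\boldsymbol\delta\|_2^2+16\|\mathbf H\mathbf z\|_2^2\le17C_0D.$$
Each takes its selected value with probability at least $\theta$. Every other coordinate stays in place with probability $1-b_i\ge e^{-2b_i}\ge e^{-2|g_i|}$, where we use $b_i\le3/4$. The lemma follows from independence and
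$$\|\mathbf g\|_1\le\sigma+\sqrt d\,\|\mathbf H\mathbf z\|_2\le\sigma+\sqrt{C_0dD}.\qquad\square$$

### C.3 Proof of Theorem 4

On $\mathcal W$, we have $F(\mathbf w)\le\frac12\|\mathbf w-\mathbf w^\star\|_2^2\le2M^2d$, and hence $\Psi\le3M^2d$. From any state, iterate $\mathbf w\mapsto\mathbf w^+$ until $\mathbf v$ is reached. Let $D_t$ be the decrease of $\Psi$ at step $t$.

At a state other than $\mathbf v$, we have $\Psi\ge1/2$. Lemma 11 then gives $D_t\ge\Psi/(C_0K)>0$. In particular $\boldsymbol\delta\ne\mathbf 0$, so also $D_t\ge1/C_0$. The path thus reaches $\mathbf v$ within
$$t_\star=O\big(\min\{K\log(2d),\,d\}\big)$$
steps, uniformly over the starting state. Along the path, $\sum_tD_t\le3M^2d$.

To bound $\sum_t\sqrt{D_t}$, split the path into blocks of $\lceil C_0K\rceil$ steps. After $j$ blocks, $\Psi\le3M^2de^{-j}$. Cauchy–Schwarz within each block gives
$$\sum_t\sqrt{D_t}\le\sum_{j\ge0}\sqrt{\lceil C_0K\rceil\,3M^2d\,e^{-j}}=O(\sqrt{Kd}).$$
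The same sum is $O(d)$, because $\sqrt{D_t}\le\sqrt{C_0}\,D_t$.

By Lemma 12, SR-GD follows the whole path with probability at least $e^{-E_\star}$, where
$$E_\star=O\Big(d\log(2K)+d\sqrt{\min\{K,d\}}+\sigma t_\star\Big)$$
does not depend on the starting state. Applying the Markov property at multiples of $t_\star$ gives $\mathbb E[\tau_{\mathcal M}]\le t_\star e^{E_\star}$. Since $\log t_\star=O(d)$, this proves the theorem. □
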